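# Initial Regret Reduction Can Be Erased, and Under Alternation Its Good Parameters Can Form Any Effectively Open Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Initial regret reduction (IRR) speeds up predictive CFR+ (PCFR+) on many benchmarks by rescaling the first positive regret at each information set. We prove two limits on such rescalings, for finite two-player zero-sum extensive-form games and exact arithmetic. First, a game can erase them. Under simultaneous or alternating updates, every run of PCFR+ is eventually reproduced on a larger game, whatever factors in $(0,1]$ are used there. No rule for choosing the factors can therefore guarantee a rate $O(T^{-\beta})$, $\beta\le1$, that PCFR+ does not already have. Second, under alternating updates, the parameter values at which IRR converges can form any effectively open set. Inside the set, the last iterate reaches an exact equilibrium in finite time. Outside it, neither the last nor the average iterate approaches equilibrium. In one fixed game, IRR with $\lambda=0.99\ldots9$ ($n$ nines) converges if and only if the $n$-th Turing machine halts. Convergence of unmodified alternating PCFR+ on a given zero-sum game is also undecidable.

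## 1 Introduction

Counterfactual regret minimization (CFR) solves a zero-sum game by running a small learner at every information set (Zinkevich et al., 2007). Its fastest variants add clipping and alternation (Tammelin, 2014), discounting (Brown & Sandholm, 2019), and prediction (Farina et al., 2021).

Anonymous (2026) observed that the uniform start can make a learner's first positive regret far too large. Their remedy, IRR, multiplies that one vector by a factor in $(0,1]$ computed from a parameter $\lambda$. They prove that the local regret bounds grow by at most a constant, which preserves the $O(1/\sqrt T)$ rate under simultaneous updates. Their experiments use alternating updates and $\lambda=0.99999$, a value found by a sweep.

Could better factors give a better guarantee? And how irregularly can the outcome depend on $\lambda$? A hard instance for PCFR+ answers neither question, since IRR moves the run off the hard trajectory at the start. We build games that measure the unknown factors and then either cancel them or compute with them.

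Our contributions are as follows. All concern extensive-form games with rational payoffs, run in exact arithmetic.

- We show that a game can erase all scale factors in $(0,1]$ exactly, under either update protocol (Theorem 1). Lower bounds for PCFR+ then transfer to IRR up to $O(1/T)$, even if the factors are chosen in hindsight.
- For alternating updates, we realize every effectively open set as the set of parameters for which IRR converges (Theorem 2).
- For alternating updates, this gives a game where every choice of factors fails, a game that PCFR+ solves exactly and IRR does not solve, and undecidability of convergence (Corollary 2).

## 2 Preliminaries

**Games.** All games are finite, two-player and zero-sum, with perfect recall and rational payoffs. The players have sequence-form strategies $x$ and $y$, and $z$ denotes either one. Player 1 receives $x^\top Ay$. A player's *gradient* $g$ is $Ay$ or $-A^\top x$. A *payment* to a player is a bilinear term added to her payoff and subtracted from her opponent's. Exploitability is half the sum of the two best-response gains.

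We specify a game by the players' trees of information sets and the matrix $A$. Any such specification is realizable. Chance picks uniformly a pair consisting of one information set, or none, for each player. Each player moves along her own path to the chosen set and acts there, without observing the other. The payoff is zero if either leaves her path. Otherwise it is the corresponding entry of $A$ times the number of pairs.

**Updates.** At an information set with local strategy $\sigma$, the utility $u[a]$ is the gradient entry of $a$ plus the values of the player's information sets directly below $a$. The value of the set is $\langle\sigma,u\rangle$, and its instantaneous regret is $r=u-\langle\sigma,u\rangle\mathbf 1$. As in Anonymous (2026), the prediction is the previous instantaneous regret. The *state* $(R,\sigma)$ thus evolves by

$$R'=[R+r]^+,\qquad \sigma'\propto[R'+r]^+=[R+2r]^+. \tag{1}$$

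Every information set starts *dormant*, with $R=0$ and $\sigma$ uniform. It stays dormant until $r\ne0$. In that round only, $r$ is replaced by $sr$, where $s\in(0,1]$ is the set's *scale factor*. We allow arbitrary factors at different sets. IRR with parameter $\lambda\in[0,1)$ uses

$$s=\big\|[u-\langle\lambda\sigma'+(1-\lambda)\sigma,u\rangle\mathbf 1]^+\big\|_1\big/\big\|[r]^+\big\|_1 .$$

If exactly one action has positive regret, then $s=1-\lambda$. The case $\lambda=0$ is PCFR+.

In round $t$, player 1 updates against $y^t$. Player 2 updates against $x^t$ under *simultaneous* updates and against $x^{t+1}$ under *alternating* updates. We say that the update *reads* that strategy. Let $e_t$ be the exploitability of $(x^t,y^t)$, and $\bar e_T$ that of the average with weights $t^\gamma$, for any fixed $\gamma\ge0$.

**Terminology.** A utility vector is *neutral* if its value is zero, so that $r=u$. A state is *at rest* if $R\neq0$ and $\sigma\propto R$. The zero utility vector, called a *pause*, brings any non-dormant state to rest. A state is *reachable* if finitely many rational utility vectors lead to it from a rational state at rest.

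We use two consequences of (1) repeatedly. If $R$ is supported on one action and that action has maximal utility, the state does not change. A dormant two-action set that strictly prefers one action enters such a state, whatever its factor.

## 3 Erasing one scale factor

The first strategy after dormancy does not depend on the scale factor. A dormant information set can therefore measure another set's factor without adding an error of its own.

Take a dormant set $I$ with $n$ original actions, and add actions $1,2,3$. Give the opponent a dormant *meter* with actions $+,-,0$ and strategy $\mu$. Suppose that we can supply the following utilities, with unlisted entries zero.

1. Action 1 gets utility 1, and all other actions get the common negative utility that makes the vector neutral. Now $R$ is supported on action 1, with unknown value $s$.
2. Action 2 gets utility $1/2$. Now $\sigma[2]=1/(1+s)\ge1/2$.
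3. The meter gets $(1,-1,-9\sigma[2])$. Its regret is $(3\sigma[2]+1,\,3\sigma[2]-1,\,-6\sigma[2])$, so
$$\mu[0]=0,\qquad \mu[+]-\mu[-]=\frac1{3\sigma[2]}=\frac{1+s}3 .$$
4. Action 3 gets $\frac32-\frac32(\mu[+]-\mu[-])=1-\frac s2$, and each original action gets $\frac12$. The new strategy is proportional to $(s,\frac12,2-s)$ on the added actions and to 1 on each original action.
5. The added actions each get $-2n$, and the original actions each get 5.

After step 4 the added actions have total weight $5/2$, independently of $s$. Step 5 is therefore neutral. It clears the added actions and leaves $R=11/2$ on every original action, so no trace of $s$ remains in $I$. Appendix A shows how a fixed zero-sum game can supply these utilities.

## 4 Main results

We state the results here and prove them in the appendix.

### 4.1 No choice of factors improves the worst case

**Theorem 1 (Exact erasure).** *Fix either protocol, a game $\Gamma$, and a run on $\Gamma$ with rational scale factors, for example the run of PCFR+. There are a game $\Gamma'$ and an integer $k$ such that, for every choice of scale factors in $(0,1]$, the run on $\Gamma'$ satisfies*

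$$e'_{t+k}=e_t\ \text{ for all large }t,\qquad \bar e'_{T+k}=\bar e_T+O(1/T).$$

*The threshold and the constant do not depend on the factors used on $\Gamma'$.*

**Corollary 1.** *Fix a protocol and $0<\beta\le1$. Suppose that some rule for choosing factors in $(0,1]$, possibly depending on the game and the horizon, achieves $\bar e_T=O(T^{-\beta})$ in every game. Then so does PCFR+. Constants may depend on the game.*

Improving the exponent in the guarantee of Anonymous (2026) is thus possible only if it can be improved with no reduction at all.

### 4.2 The good parameters can be any effectively open set

A set $U\subseteq(0,1]$ is *effectively open* if an algorithm lists rational open intervals, possibly none, whose union meets $(0,1]$ in $U$.

**Theorem 2.** *From an algorithm listing $U$, one can compute a game with a distinguished information set $I_*$ such that the following holds under alternating updates. Choose any scale factors in $(0,1]$, and let $s$ be the factor of $I_*$.*

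1. *If $s\in U$, the iterates eventually equal one Nash equilibrium, and $\bar e_T=O(T^{-\gamma-1})$.*
2. *If $s\notin U$, then $e_t\ge1$ for all large $t$, and $\liminf_T\bar e_T\ge1$.*

*For IRR with parameter $\lambda$, we have $s=1-\lambda$.*

Normalizing the payoffs replaces the bound 1 by a positive constant depending on the game. Below, a run *succeeds* in case 1 and *fails* in case 2.

**Corollary 2.** *Use alternating updates, and let $\eta\in(0,1)$ be rational.*

- *(a) In some game, every choice of scale factors in $(0,1]$ fails.*
- *(b) In some game, PCFR+ succeeds and IRR fails for every $\lambda\ge\eta$. In another, PCFR+ fails and IRR succeeds for every $\lambda>0$.*
- *(c) In some game, every rational $\lambda$ succeeds, but the successful $\lambda$ have Lebesgue measure less than $\eta$.*
- *(d) In some game, for all $n\ge1$, $\lambda=1-10^{-n}$ succeeds exactly when the $n$-th Turing machine halts.*
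- *(e) It is undecidable whether PCFR+ has $\bar e_T\to0$ on a given game.*

The local regret bounds of Anonymous (2026) hold in all these runs. Under alternation they do not control exploitability.

## 5 Related work

**Alternation.** The closest result is Theorem 7.3 of Nguyen et al. (2026). They give a computer-verified zero-sum matrix game on which alternating predictive regret matching+ fails to converge from the standard initialization. Our failure also comes from updates that lower a player's utility against the strategy she just read. This is the term that Burch et al. (2019) control for CFR+. We amplify it through reach probabilities, which gives a proof by hand but needs extensive-form games. The new points are failure for all reductions at once, control of the set of successful reductions, and undecidability.

**Stability.** Farina et al. (2023) and Zhang et al. (2025) identify shrinking regret norms as a source of instability in predictive regret matching+, and report $T^{-1/2}$ behavior numerically. Lemma 1 uses this shrinking to reset a learner exactly.

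**Computation by learning dynamics.** Andrade et al. (2022) prove that continuous-time replicator dynamics in general matrix games are Turing complete. Our result concerns a discrete solver started from its default state, in exactly zero-sum games, and applies to its average iterate. Simulating machines by piecewise-linear maps, as in Lemma 5, is a standard technique (Koiran et al., 1994).

## 6 Conclusion

A game can make a one-time reduction irrelevant. Under alternation it can also make the reduction decide whether the solver converges at all. Our games are large and rely on exact ties, so they do not contradict the benchmark gains of IRR. We do not determine the worst-case exponent of simultaneous PCFR+, or whether Theorem 2 holds for matrix games or under rounding.

# Appendix

- Appendix A loads prescribed states into all learners and proves Theorem 1.
- Appendix B builds a periodic run that stays away from equilibrium.
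- Appendix C uses that run as the clock of a machine and proves Theorem 2.

## A Loading a prescribed state

**Lemma 1 (Steering).** *Let an information set have two spare actions $p,q$. Let $R$ and $R^*$ be nonzero, nonnegative rational vectors that vanish on them. Finitely many rational neutral utility vectors lead from any state with regret $R$ to rest at $R^*$. Their entries on the non-spare actions are at least $-1$.*

*Proof.* Pause, give $p$ utility 1, and pause. Give each non-spare action $a$ utility $-\min\{1,R[a]\}$, give $p$ the nonnegative utility that makes the vector neutral, and pause. Repeat this until only $p$ has positive regret, say $b$. Give $q$ utility $b$ and pause. The spare actions are now at rest at $(b,b)$.

Identify their plane with $\mathbb C$. If $\theta$ is the unnormalized strategy in (1), the utility $i\theta/10$ is neutral. Starting from rest at $\zeta=b+ib$, three such steps give:

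| Step | $R/\zeta$ | $\theta/\zeta$ |
|---|---|---|
| 1 | $1+0.1i$ | $1+0.2i$ |
| 2 | $0.98+0.2i$ | $0.96+0.3i$ |
| 3 | $0.95+0.296i$ | $0.92+0.392i$ |

Pause, take three steps with utility $-i\theta/10$, and pause. All vectors stay within an angle less than $\pi/4$ of the diagonal, so nothing is clipped. This multiplies $b$ by $|0.95+0.296i|^2=0.990116$. Repeat until $8b^2\le\|R^*\|_2^2$.

Apply the utility $R^*/2$ and pause. Then apply $R^*/2$ together with $-\|R^*\|_2^2/(8b)$ on each spare action. This vector is neutral and clears both spare actions. A final pause gives rest at $R^*$. ∎

A *script* gives each player rational vectors $d^1,d^2,\dots$, constant from some round $N$ on, with $d^0=0$. In the scripted run, $d^t$ is added to her gradient in round $t$. The script is *admissible* if, for each player, $\langle d^t-d^{t-1},z^j\rangle$ does not depend on the scale factors. This is required for $j\le t-1$ under alternating updates and for $j\le t-2$ under simultaneous updates.

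**Lemma 2 (Implementing a script).** *Given an admissible script, one can add top-level information sets with actions $\pm$, called switches, so that the ordinary run reproduces the scripted run for all scale factors. Every switch plays $+$ after round $N$. Whenever all the opponent's switches play $+$, a player's own switches strictly prefer $+$, and her remaining gradient is increased by $d^N$.*

*Proof.* For each update $k=(i,t)$ with $t\le N$, give player $i$ a switch with signal $\chi_k=z[+]-z[-]$. Let $k^-$ be the update that produced the strategy read by $k$. If there is none, put $\chi_{k^-}=1$.

We arrange that switch $k$ is dormant before update $k$ and plays $+$ after it. Then player $i$ reads $\chi_{k^-}$ as 0 before round $t$ and as 1 from round $t$ on. Make the following payments to player $i$.

- (a) $\chi_{k^-}\langle d^t-d^{t-1},z\rangle$. Together these payments supply the script.
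- (b) $H_k\chi_{k^-}\chi_k$, with $H_k>0$ chosen below.

Payment (a) also acts on switch $k^-$. Before update $k^-$, its owner reads exactly the strategies $z^j$ covered by admissibility. So for every switch $k=(i,t)$ and round $j<t$, the coefficient $f_k^j$ of $\chi_k$ arising from (a) is a rational number independent of the factors. With $f_k^0=0$, cancel it by paying player $i$:

- (c) $-(f_k^j-f_k^{j-1})\,\chi_{(i,j)^-}\chi_k$ for each $j<t$.

We check the intended behavior by induction over updates. Before update $k$, every term of (b) or (c) that couples $\chi_k$ to a later switch vanishes. The term $H_k\chi_{k^-}$ also vanishes, and the remaining terms cancel. So switch $k$ stays dormant.

From update $k$ on, the coefficient of $\chi_k$ is at least $H_k-H_{k^+}-C$. Here $k^+$ is the update with predecessor $k$, with $H_{k^+}=0$ if it has no switch, and $C$ bounds the contributions of (a) and (c) over all profiles. Choose $H_k>H_{k^+}+C$ backwards in time. Then $+$ is strictly preferred from update $k$ on. The same bound gives the last claim. ∎

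**Lemma 3 (Loading).** *Fix a protocol and a game $\Gamma$, and give each information set a target state that is dormant or reachable. One can add actions, and top-level information sets that each have an action $+$, to obtain a game $\Gamma'$ and a round $N$ such that, for all scale factors:*

1. *From round $N+1$ on, the original sets follow the run on $\Gamma$ started from the targets, and never play added actions.*
2. *After a fixed round, all added sets play $+$.*
3. *If the original sets avoid added actions and all added sets play $+$, a profile has the same exploitability in $\Gamma'$ as its restriction has in $\Gamma$.*

*Under alternation, the target of one set $X$ of player 2 may depend on the factor $s$ of an added set $I_*$, which under IRR is $1-\lambda$. That target may be the result of applying $u_0+su_1+u_2/(2+s)$ to a rational state at rest, where the $u_j$ are rational and vanish on the support of that state.*

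*Proof.* To each set with a non-dormant target, add actions $1,2,3$ and two spare actions, and give the opponent a top-level meter for it. We describe an admissible script and then apply Lemma 2.

Whenever a gradient is independent of the factors, the script can cancel it and substitute any rational vector. During loading we use only neutral vectors at the original sets, so no value passes to their parents. Unless stated otherwise, a set receives zero utility.

**Erasure.** Process the sets with non-dormant targets one at a time, parents first. When $I$ is processed, its ancestors are uniform on their original actions. Its owner thus reaches it with a known probability $\pi>0$. Include in the game the payment to its owner

$$\frac9\pi\, z[I,2]\,\mu[0]-\frac32\,z[I,3]\,(\mu[+]-\mu[-]).$$

This supplies the two factor-dependent utilities of Section 3, and the script supplies the rest. Run the five steps consecutively. Under simultaneous updates, $I$ pauses while the meter takes step 3.

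Starting with the meter's next update after step 3, its script is a constant large bonus on $+$. Its regrets and other utilities are bounded, and $\mu[+]\ge1/2$. A large enough bonus therefore clears its other actions in one update and keeps it at $+$ against every profile. In particular, step 5 reads a pure meter. The probabilities of all original sequences are independent of the factors throughout.

**Steering.** Every processed set is now at a known rational state at rest. Use Lemma 1 to move it to the state at rest from which its target is reached. Pause, and then apply the remaining utility vectors, shifted to be neutral, so that all sets finish in round $N$.

Afterwards the script is zero on original sequences and gives all added actions of original sets a common utility $-M$. For large $M$, these actions are worse than every original action against every profile in which the meters and switches play $+$. This gives claim 1, and with Lemma 2 also claim 2. For claim 3, best-response gains add over top-level sets. They are zero at added sets and unchanged at original ones.

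**Admissibility.** During loading, only three kinds of strategy depend on a factor.

- After step 2, and after the optional pause, $I$ varies by moving mass between actions 1 and 2. Admissibility constrains only script changes after step 4. From step 4 on, these two actions have equal script entries.
- After step 4, $I$ varies by moving mass between actions 1 and 3. Only changes after step 5 are constrained. From step 5 on, their script entries differ by a constant.
- After step 3, the meter depends on the factor. Its script is constant from its next update on.

The script is constant after loading, so it is admissible.

**Input.** Give player 2 a top-level set $I_*$ whose only original action is $+$. Process it as above, with step 4 in round $N$. Give it a second meter, which receives $(1,-1,-9-9\sigma[2])$ in step 3 and then a permanent bonus. In round $N$, player 2 reads the two meter signals $\mu[+]-\mu[-]$ as

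$$\frac{1+s}3\qquad\text{and}\qquad\frac13-\frac1{3(2+s)}.$$

Pay her these signals times $3\langle u_1,y\rangle$ and $-3\langle u_2,y\rangle$, respectively, with the inner products taken over the sequences of $X$. The script supplies the constant part of $X$'s last utility vector.

Through round $N$, the effect of these payments on the meters is independent of the factors, and the script cancels it. After that, the bonuses hold both meters at $+$, and a constant script entry cancels their effect on $X$. The only script changes after round $N+1$ are at $I_*$, so the admissibility check still applies. Step 1 has exactly one positive regret, so IRR gives $s=1-\lambda$. ∎

All constants in this proof can be computed by finite rational simulation from the descriptions of the targets.

*Proof of Theorem 1 and Corollary 1.* There are finitely many information sets. So there is a round $t_0$ such that every set still dormant at its start stays dormant forever in the given run. Every other state at $t_0$ is reachable, because the state immediately after dormancy is rational and at rest.

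Load these states by Lemma 3. No further reduction occurs at the original sets, so $e'_{t+k}=e_t$ for all large $t$, with $k=N+1-t_0$. Shifting the weights $t^\gamma$ by $k$ and changing finitely many iterates moves the average by $O(1/T)$. Exploitability is Lipschitz, which proves the theorem. For the corollary, apply the assumed rule to the game $\Gamma'$ built from the run of PCFR+. ∎

## B A periodic run

From here on, updates alternate. Fix a large period $L$ and take round indices modulo $L$. Both players have the following tree.

- A top-level *gate* has actions quit and stay.
- Below stay is a set $K$ with actions $\mathrm{tag}_k$ and $\mathrm{wave}_k$ for $k\in\mathbb Z_L$, and one action base.
- Below $\mathrm{tag}_k$ is a set $D_k$ with two ordinary and two spare actions.

**Lemma 4 (Clock).** *For every large $L$, there is a rational matrix $C$, indexed by stay and the sequences below it, such that the payoff*

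$$2x^\top Cy+2x[\mathrm{quit}]-2y[\mathrm{quit}] \tag{2}$$

*admits an $L$-periodic run with these properties. The gates are dormant, with utility 2 on both actions. All other states are reachable. In round $t$, the only tag played is $\mathrm{tag}_t$, with sequence probability $1/33$. Every tag other than $\mathrm{tag}_t$ and $\mathrm{tag}_{t+1}$ has zero accumulated regret and strictly negative instantaneous regret.*

*Proof.* We first prescribe neutral utilities $\rho^t$, the same for both players, and then find $C$.

**The set $K$.** Let $f(1),\dots,f(9)$ be $1,2,3,4,5,4,3,2,1$, and let $f=0$ elsewhere. At the start of round $t$, put regret 1 on $\mathrm{tag}_t$, $f(t-k)$ on $\mathrm{wave}_k$, and 5 on base. The strategy has weight 2 on $\mathrm{tag}_t$, weights $2,3,4,5,6,3,2,1,0$ on the waves with $t-k=1,\dots,9$, and weight 5 on base. These weights sum to 33.

Let $\rho^t$ be $-1$ on $\mathrm{tag}_t$, $+1$ on $\mathrm{tag}_{t+1}$, $f(t+1-k)-f(t-k)$ on $\mathrm{wave}_k$, and zero elsewhere at $K$. It is neutral, since $-2+14-12=0$. By (1), it produces the prescribed state of round $t+1$. Its inner product with that next strategy is $(2+20-6)/33=16/33$.

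These states are reachable. Start at rest with the same regrets, except for 2 on base. Apply $\rho^t$ with utility 3 on base, which is neutral since $-1+10-15+6=0$. Then apply $\rho^{t+1}$. The result is the state of round $t+2$.

**The sets $D_k$.** At the start of round $k-2$, let $D_k$ be at rest at $481(30,30)$. Apply $481(10,-10)$, which gives the strategy $(5,1)/6$. Then apply $481(1,-5)$. Both vectors are neutral. The strategy in round $k$ is $(21,5)/26$, and its inner product with the utility of round $k-1$ is $-74$. From round $k$ on, use Lemma 1 to return to rest at $481(30,30)$, and pause until the period ends.

**Cross terms.** Let $\xi^t$ be the sequence-form strategy of round $t$ conditional on stay, and put $B(k,t)=\langle\xi^k,\rho^t\rangle$. Then

$$B(t,t)=0,\qquad B(t+1,t)=\frac{16-2\cdot74}{33}=-4 .$$

For every other $k$, the bound in Lemma 1 gives $B(k,t)\ge-1-2/33>-2$. For these $k$, lower $\rho^t[\mathrm{tag}_k]$ from zero until $B(k,t)=-2$. This changes no state and no other value of $B$, and it makes those entries strictly negative.

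**The matrix.** Let $g^t$ be $\rho^t$ with the additional entry 2 on stay, and put $P(k,t)=\langle\xi^k,g^t\rangle$. This equals 2 if $k=t$, equals $-2$ if $k=t+1$, and is zero otherwise. Hence $P(t,k-1)=-P(k,t)$.

Let $\varphi_k$ be $33/2$ times the unit vector of $\mathrm{tag}_k$, so that $\langle\varphi_k,\xi^t\rangle=\mathbf 1[k=t]$. Define

$$C=\sum_t g^t\varphi_t^\top-\sum_k\varphi_k(g^{k-1})^\top-\sum_{k,t}P(k,t)\varphi_k\varphi_t^\top .$$

Substitution gives $C\xi^t=g^t$ and $-C^\top\xi^{t+1}=g^t$. With uniform gates, both players therefore receive $g^t$ in round $t$. Stay and quit both have utility 2, so the gates remain dormant. ∎

## C Proof of Theorem 2

### C.1 Testing membership by linear maps

**Lemma 5.** *From an algorithm listing $U$, one can compute rational matrices $F_+,F_-$, rational linear forms $h,\alpha$, and a vector $v^0$ that is rational-affine in $s$ and $1/(2+s)$, with the following property. For all $s\in(0,1]$, the sequence $v^{n+1}=F_{\operatorname{sign}h(v^n)}v^n$ satisfies*

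$$\|v^n\|_\infty\le1,\qquad\|F_\pm v^n\|_\infty\le2,\qquad1\le|h(v^n)|\le3,$$

*and $\alpha(v^n)>0$ for some $n$ if and only if $s\in U$.*

*Proof.* Let $w=(1,s,1/(2+s))$. For rational $l<r$, polynomial division gives an integer vector $c$ such that $\langle c,w\rangle$ is a positive multiple of $(s-l)(r-s)/(2+s)$. Write $c=\sum_{j=0}^m2^jc_j$ with $c_j\in\{-1,0,1\}^3$. Starting from $a=0$, execute

$$a\leftarrow a/2+\langle c_j,w\rangle/6\qquad(j=0,\dots,m).$$

Throughout, $|a|\le1$. The result is $2^{-m}\langle c,w\rangle/6$, which is positive exactly when $s\in(l,r)$.

Counter machines simulate Turing machines (Minsky, 1967). So there is a counter machine that runs forever and lists the intervals of $U$. For each interval it issues these instructions, visits a test state, and resets $a$. Only 27 instructions and the reset are needed, and the control flow never depends on $s$. We may assume that each control state tests one counter for zero, and decrements only that counter and only on the nonzero branch.

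Encode a configuration by a vector with one block per control state. All blocks are zero except the current one, which holds $(w,a,2^{-n_1},\dots,2^{-n_k})$, where the $n_j$ are the counters. On a block that tests counter $j$, let $h=4\cdot2^{-n_j}-3w_1$. This is 1 if $n_j=0$ and lies in $[-3,-1]$ otherwise.

Each branch moves the block, halves or doubles counter coordinates, and updates $a$ linearly. These operations define $F_+$ and $F_-$. Let $\alpha$ be the coordinate $a$ in the block of the test state. ∎

### C.2 Running the iteration in self-play

Take the clock with $L=4\Lambda$, where $\Lambda$ is large compared with the resets below. Their lengths do not depend on $\Lambda$ or $s$. Every utility vector at the new sets will be neutral, so they pass no value to their parents.

**Registers.** A register of dimension $m$ has an action 0, data actions $(j,\pm)$ for $j\le m$, and two spare actions. It is *empty* when at rest with regret 1 on action 0 and none elsewhere.

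To *write* $v\in[-3,3]^m$, give $(j,\pm)$ utility $3\pm v_j$. After a pause,

$$\sigma[j,+]-\sigma[j,-]=\frac{2v_j}{6m+1}. \tag{3}$$

To *clear* the register, give each data action $-6$ and action 0 utility $36m$. This is neutral and leaves only the regret $1+36m$ on action 0, whatever $v$ was. A fixed sequence from Lemma 1 then makes the register empty.

**The selector.** A set $Q$ has actions $+,-,c,0$ and two spare actions. It starts at rest with regret 1 on each of $\pm$. If $1\le|h|\le3$, the utilities $\pm h$ on actions $\pm$ make it pure on $\operatorname{sign}h$, with regret $1+|h|$.

To reset it, give $c$ utility $3-|h|$ and action 0 utility 1, and pause. The regrets on $+,-,c$ now sum to 4. Give each of these actions $-4$ and give action 0 utility 16. This is neutral and leaves only the regret 17 on action 0. A fixed sequence from Lemma 1 restores the initial state.

**Stages.** Place stage $j\in\{0,1,2,3\}$ below its owner's $\mathrm{tag}_{j\Lambda}$. It is *visible*, meaning reached by its owner with positive probability, only in round $j\Lambda$.

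| Stage | Owner | Information sets | Read in round | Output |
|---|---|---|---|---|
| 0 | 2 | register $X$ | $0$ | $v^n$ |
| 1 | 1 | $Q$, with a register $Y_\pm$ below each action $\pm$ | $\Lambda-1$ | $(v^{n+1},\lvert h(v^n)\rvert)$ |
| 2 | 2 | register $Z$ | $2\Lambda$ | $(v^{n+1},\lvert h(v^n)\rvert)$ |
| 3 | 1 | register $W$ | $3\Lambda-1$ | $v^{n+1}$ |

By (3), there is a linear function of the owner's sequence-form strategy that equals the stored vector when the stage is visible and is zero otherwise. This is the stage's *output*. For stage 1 we add the outputs of $Y_+$ and $Y_-$, and only the selected one contributes.

A bilinear payment, called a *link*, can add any fixed linear function of an output to the opponent's utilities. We use these links.

- Stage 0 sends $\pm h(v^n)$ to $Q$ and writes $(F_\pm v^n,\pm h(v^n))$ to $Y_\pm$.
- Stage 1 writes its output to $Z$.
- Stage 2 writes $v^{n+1}$ to $W$ and sends $-|h(v^n)|$ to action $c$, starting the reset of $Q$.
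- Stage 3 writes its output to $X$.

Each register is cleared starting in the round after it is visible. All sets pause when nothing else is prescribed.

The remaining utilities, including the constant parts of writes, are independent of the data and are supplied by *timed payments*. To add a vector $b$ to player 1's gradient in round $t$, pay her $33\,y[\mathrm{tag}_t]\langle b,x\rangle$. For player 2, pay $33\,x[\mathrm{tag}_{t+1}]\langle b,y\rangle$.

**Reverse effects.** Because the game is zero-sum, each payment also acts on its sender. We check that no state is disturbed.

A link acts on the sending register when its owner reads the receiving stage. For $X,Y_\pm,Z,W$, this happens in rounds $\Lambda-1,\,2\Lambda,\,3\Lambda-1,\,4\Lambda$, respectively. The sender is then empty, and the effect is bounded and confined to its data actions. A large negative timed payment on those actions in that round keeps it empty. The one exception is the link from $Z$ to $c$. It has no reverse effect, since $c$ has probability zero when $Q$ is visible.

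A timed payment acts on the opponent's tags when she reads the stage concerned. Suppose that the stage is visible in round $k$.

- A stage of player 1 is read in round $k-1$. By Lemma 4, only $\mathrm{tag}_{k-1}$ and $\mathrm{tag}_k$ are then sensitive to small changes. They time player 1's rounds $k-1$ and $k$.
- A stage of player 2 is read in round $k$. The sensitive tags are $\mathrm{tag}_k$ and $\mathrm{tag}_{k+1}$. They time player 2's rounds $k-1$ and $k$.

The stage has no timed payment in rounds $k-1$ and $k$, so the sensitive tags are unaffected. Now multiply all links, all timed payments, and the regrets of all stages by a small rational $\varepsilon>0$. By homogeneity of (1), the stages' strategies are unchanged. For small $\varepsilon$, the other tags keep negative instantaneous regret.

By induction over updates, the clock follows Lemma 4, and player 1 reads $v^0,v^1,\dots$ from $X$ in successive periods.

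### C.3 Stopping

Below player 1's stay, add a *sensor* with actions off and on, at rest with regret $(1,0)$. Let $o_X(y)$ be the output of stage 0. Pay player 1

$$x[\mathrm{on}]\,\big(\alpha(o_X(y))+y[\mathrm{stay}]-y[\mathrm{quit}]\big). \tag{4}$$

Call the resulting game $\Gamma$. Start it at round $3\Lambda$ of the clock, with $X$ just written with $v^0$ and $W$ holding zero. The other registers are empty and $Q$ is in its initial state. These targets have the form required by Lemma 3. Let $\Gamma'$ be the game that loads them, taking $s$ from $I_*$.

*Proof of Theorem 2.* By Lemma 3, it suffices to study the run on $\Gamma$. The finitely many earlier rounds change the average by $O(T^{-\gamma-1})$.

While the gates are uniform, the utility of on is $\alpha(v^n)$ when $X$ is read and zero otherwise. As long as it is nonpositive, the sensor stays off and (4) changes no state.

**Case $s\notin U$.** By Lemma 5, the sensor stays off forever. Every iterate, and so every average, has $x[\mathrm{quit}]=y[\mathrm{quit}]=1/2$ and $x[\mathrm{on}]=0$. By (2), either player earns $2-1=1$ by deviating to quit. The players' actual payoffs sum to zero, so the exploitability is at least 1.

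**Case $s\in U$.** Let $t$ be the first round in which player 1 reads $\alpha(v^n)>0$. Then $p=x^{t+1}[\mathrm{on}]>0$, and her other information sets are as before.

In player 2's update of round $t$, quit has utility $2+p$ and stay has utility $2-p(1+2\alpha(v^n))$. Her dormant gate therefore becomes pure on quit. In round $t+1$, player 1 has utility 2 for quit and at most 0 for stay, so her gate does the same.

Against quit, each player strictly prefers quit. Both gates remain there forever, and this profile is a Nash equilibrium. ∎

*Proof of Corollary 2.* Apply Theorem 2 with the following sets.

- (a) Take $U=\emptyset$.
- (b) Take $U=(1-\eta,1]$ and $U=(0,1)$.
- (c) Enumerate the rationals in $(0,1]$, and cover the $n$-th, $n\ge1$, by an interval of length $\eta2^{-n-1}$.
- (d) Simulate all Turing machines in parallel, and list $(10^{-n}/2,\,2\cdot10^{-n})$ when the $n$-th halts.
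- (e) Given a machine, list $(0,2)$ if it halts and nothing otherwise. The game is computable from the machine, and PCFR+ has $\bar e_T\to0$ exactly when the machine halts. ∎
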